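\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}
\newtheorem{teo}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\SE}{\operatorname{SE}(3)}
\newcommand{\SO}{\operatorname{SO}(3)}
\newcommand{\sn}{\operatorname{sn}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cof}{\operatorname{cof}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\tc}{t_{\mathrm{cut}}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Extremal Controls and Their Optimality in the Sub-Riemannian Problem on the Group of Motions of Euclidean Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the sub-Riemannian problem on the group of motions of Euclidean space for arbitrary initial momenta. We give formulas for the extremal controls and geodesics, and prove that the cut time of every geodesic with a nonconstant control vector lies between $P/2$ and $2P$. Here $P\in(0,\infty]$ is the elliptic integral that gives the period of the forward control. The constant $1/2$ is optimal. We also find all geodesics that are optimal for all time.
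\end{abstract}

\section{Introduction}\label{sec:1}

This paper deals with a sub-Riemannian (SR) problem on the group $\SE$ of motions of $\R^3$. A rigid body may slide along one of its axes and turn about the other two, and one looks for the shortest motion between two given placements. The problem arises in motion planning and in tracking of elongated structures in three-dimensional images~\cite{DGDM}.

Its planar analog is solved. The geodesics on $\operatorname{SE}(2)$ and their cut times were found in~\cite{MS,S}, and those that are optimal for all time are described in~\cite{ABLMS}. The purely rotational problem on $\SO$ was solved in~\cite{BR}. Much less is known on $\SE$.

We write an element of $\SE$ as $(x,R)\in\R^3\times\SO$. Let $e_1,e_2,e_3$ be the standard basis of $\R^3$, let $E_iv=e_i\times v$, and put $n=Re_3$. For $i=1,2,3$, the left-invariant fields $\cA_i$ and $\cA_{i+3}$ are given by $(\dot x,\dot R)=(Re_i,0)$ and $(\dot x,\dot R)=(0,RE_i)$. The problem for a curve $\gamma=(x,R)$ with fixed endpoints is
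\begin{equation}\label{eq:hor}
\dot x=u_3n,\qquad \dot R=R(u_4E_1+u_5E_2),\qquad \int\sqrt{\xi^2u_3^2+u_4^2+u_5^2}\dd t\to\min .
\end{equation}
Rescaling $x$, we take $\xi=1$. Unless stated otherwise, $\gamma(0)=(0,\Id)$. The Pontryagin maximum principle gives the Hamiltonian $H=\frac12(u_3^2+u_4^2+u_5^2)$ and the vertical system~\cite{DGDM}
\begin{equation}\label{eq:vert}
\begin{aligned}
\dot u_1&=-u_3u_5, & \dot u_2&=u_3u_4, & \dot u_3&=u_1u_5-u_2u_4,\\
\dot u_4&=u_2u_3-u_5u_6, & \dot u_5&=u_4u_6-u_1u_3, & \dot u_6&=0.
\end{aligned}
\end{equation}
By a geodesic we mean a solution $\gamma$ of~\eqref{eq:hor},~\eqref{eq:vert} with $H=\frac12$. It is determined by its initial covector $\lambda=(u_1(0),\dots,u_6(0))$. Its cut time is
$$\tc=\sup\{T>0:\ \gamma|_{[0,T]}\text{ is a length minimizer}\}.$$

System~\eqref{eq:vert} has the first integrals
$$c=u_6,\qquad \rho=\sqrt{u_1^2+u_2^2+u_3^2},\qquad W=u_1u_4+u_2u_5+u_3u_6 .$$
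The vectors $p=R(u_1,u_2,u_3)^T$ and $M=R(u_4,u_5,u_6)^T$ satisfy
\begin{equation}\label{eq:mom}
\dot p=0,\qquad \dot M=p\times\dot x,\qquad M=n\times\dot n+cn,\qquad u_3=p\cdot n,\qquad |\dot n|^2=1-u_3^2 .
\end{equation}

Most earlier work assumes $u_6=0$. In this case Duits, Ghosh, Dela Haije and Mashtakov~\cite{DGDM} computed the geodesics up to the first cusp of the spatial projection. Mashtakov and Popov~\cite[Thm.~1]{MP} then found the extremal controls for all times. They left the geodesics and the case $u_6\ne0$ for future work, and later studied asymptotics of the controls~\cite{MP2}. The geodesics with $u_6=0$ project to the bicycle geodesics in $\R^3\times S^2$ of Bor, Jackman and Tabachnikov~\cite{BJT}. These authors integrated them and showed that those which minimize for all time in $\R^3\times S^2$ are planar.

We improve the theorem of~\cite{MP} in two ways. We remove the assumption $u_6=0$, and we determine, within a factor of four, for how long the extremal controls stay globally optimal. If the control vector $(u_3,u_4,u_5)$ is not constant, then
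$$\tfrac12P\le\tc\le2P,$$
where $P$ is the period of $u_3$, defined for all covectors by~\eqref{eq:P}. In particular, every geodesic arc on which $u_3$ is strictly monotone is a shortest path. We deduce that $\tc=\infty$ if and only if $\rho=1$ and $|W|=|u_6|$. In contrast to~\cite{ABLMS,BJT}, these geodesics include a family of nonplanar curves. We know of no earlier estimate of the cut time for general $u_6$. We do not find its exact value in general.

Sections~\ref{sec:2} and~\ref{sec:3} contain the formulas for the controls and geodesics. The lower bound, which is the main step, is proved in Section~\ref{sec:4}, and the upper bound in Section~\ref{sec:5}. The full statement is Theorem~\ref{thm} in Section~\ref{sec:6}. We use two standard facts~\cite[Ch.~12 and Ch.~8]{ABB}.
\begin{itemize}
\item[(F1)] A distribution of step two, such as ours, has no strictly abnormal minimizers. So every unit speed minimizer is a geodesic, and is analytic.
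\item[(F2)] A geodesic without abnormal subarcs is not minimizing beyond a conjugate point, that is, beyond a critical point of the exponential map.
\end{itemize}

\begin{rem}
System~\eqref{eq:vert} is a degenerate form of the equations of a solid of revolution in an ideal fluid. Their solvability in elliptic functions goes back to Kirchhoff~\cite{K} and Halphen~\cite{Ha}. Sections~\ref{sec:2} and~\ref{sec:3} carry out this classical reduction for the SR problem. The new results are those on optimality.
\end{rem}

\section{Expression for $u_3$ with arbitrary $u_6$}\label{sec:2}

From~\eqref{eq:vert} we have
\begin{equation}\label{eq:prod}
(u_1-iu_2)(u_4+iu_5)=W-cu_3+i\dot u_3 .
\end{equation}
Taking the modulus in~\eqref{eq:prod}, and differentiating the third equation of~\eqref{eq:vert}, we get
\begin{equation}\label{eq:Q}
\dot u_3^2=Q(u_3),\qquad \ddot u_3=\tfrac12Q'(u_3),\qquad Q(v)=(1-v^2)(\rho^2-v^2)-(W-cv)^2 .
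\end{equation}
The roots of $Q$ are real, have zero sum, and can be ordered so that
$$r_1\le-\max(1,\rho),\qquad -\min(1,\rho)\le r_2\le u_3\le r_3\le\min(1,\rho),\qquad \max(1,\rho)\le r_4 .$$
Indeed, on a dense set of covectors $Q(\pm1)<0$, $Q(\pm\rho)<0$ and $Q(u_3(0))>0$, and the claim follows from the changes of sign. It extends to all covectors by continuity.

Denote $D_1=(r_3-r_1)(r_4-r_2)$ and $D_2=(r_2-r_1)(r_4-r_3)$, so that $D_1\ge D_2\ge0$. Put
\begin{equation}\label{eq:P}
P=4\int_0^{\pi/2}\frac{\dd\vartheta}{\sqrt{D_1\cos^2\vartheta+D_2\sin^2\vartheta}}
=2\int_0^\infty\frac{\dd s}{\sqrt{s(s+D_1)(s+D_2)}} .
\end{equation}
This is a continuous function of $\lambda$ with values in $(0,\infty]$, and it is finite exactly when $D_2>0$. There are two cases.

\textbf{I.} $D_2>0$. Put $\kappa=\frac{r_3-r_2}{r_3-r_1}$ and $k^2=1-\frac{D_2}{D_1}$. If $\kappa>0$, the substitution $u_3=r_1+\frac{r_2-r_1}{1-\kappa w^2}$ turns~\eqref{eq:Q} into $4\dot w^2=D_1(1-w^2)(1-k^2w^2)$. Hence
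\begin{equation}\label{eq:case1}
u_3(t)=r_1+\frac{r_2-r_1}{1-\kappa\sn^2(\psi_t,k)},\qquad \psi_t=\psi_0+\frac{\sqrt{D_1}}2\,t .
\end{equation}
Here
$$\psi_0=\pm F\left(\arcsin\sqrt{\frac{u_3(0)-r_2}{\kappa(u_3(0)-r_1)}},\,k\right),$$
$F$ is the elliptic integral of the first kind, and the sign is that of $\dot u_3(0)$ (either sign if $\dot u_3(0)=0$). The least period of $u_3$ is $P$. If $\kappa=0$, then $u_3\equiv r_2$ and~\eqref{eq:case1} holds with $\psi_0=0$.

\textbf{II.} $D_2=0$. By the ordering of the roots, $\rho=1$ and $Q$ has a root $\varepsilon=\pm1$. Thus $W=\varepsilon c$, and
\begin{equation}\label{eq:Qsep}
Q(v)=(1-\varepsilon v)^2\left((1+\varepsilon v)^2-c^2\right).
\end{equation}
Conversely, let $\rho=1$ and $W=\varepsilon c$. Then~\eqref{eq:Qsep} gives $D_2=0$ for $|c|\le2$, and $u_3\equiv\varepsilon$ for $|c|\ge2$. So in case II either $u_3\equiv\pm1$, or $|c|<2$ and, for some $t_*$,
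\begin{equation}\label{eq:case2}
u_3(t)=\begin{cases}\pm\tanh(t-t_*), & c=0,\\[4pt]
\varepsilon\left(1-\dfrac{4-c^2}{2+|c|\cosh\left(\sqrt{4-c^2}\,(t-t_*)\right)}\right), & 0<|c|<2.\end{cases}
\end{equation}
The second line follows since $w=1/(1-\varepsilon u_3)$ satisfies $\dot w^2=(4-c^2)w^2-4w+1$.

\section{Expression for the other momenta and the geodesics via $u_3$}\label{sec:3}

In complex form, system~\eqref{eq:vert} gives
\begin{equation}\label{eq:cx}
\frac{d}{dt}(u_1+iu_2)=iu_3(u_4+iu_5),\qquad \frac{d}{dt}(u_4+iu_5)=-iu_3(u_1+iu_2)+ic(u_4+iu_5).
\end{equation}
If $u_1+iu_2\equiv0$, there are two possibilities. In the first, $u_3\equiv\pm1$ and $u_4=u_5=0$. Then $\gamma=(\pm te_3,\Id)$ is a \emph{straight line}, with $\rho=1$ and $|W|=|c|$. In the second, $\rho=0$ and
\begin{equation}\label{eq:rho0}
u_4+iu_5=e^{ict}(u_4(0)+iu_5(0)),\qquad x=0,\qquad R=e^{t(u_4(0)E_1+u_5(0)E_2+cE_3)}e^{-ctE_3}.
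\end{equation}

Now let $u_1+iu_2\not\equiv0$. The nonnegative analytic function $\rho^2-u_3^2$ has an analytic square root on $\R$. So there is an analytic $\theta(t)$ with $u_3=\rho\cos\theta$. Denote
$$I_\pm(t)=\frac12\int_0^t\frac{W\pm c\rho}{\rho\pm u_3(\tau)}\dd\tau,\qquad \varphi=I_++I_-,\qquad \chi=\chi_0+ct+I_--I_+ .$$
If a numerator is zero, the integral is taken to be zero. Otherwise its denominator never vanishes, since $Q(\mp\rho)=-(W\pm c\rho)^2<0$. Notice that
$$\dot\varphi=\frac{\rho(W-cu_3)}{\rho^2-u_3^2},\qquad \dot\chi=\frac{u_3(W-cu_3)}{\rho^2-u_3^2}.$$
By~\eqref{eq:prod} and~\eqref{eq:cx}, the argument of $u_1+iu_2$ has derivative $\dot\chi$. Therefore
\begin{equation}\label{eq:uk}
u_1+iu_2=\rho\sin\theta\,e^{i\chi},\qquad u_4+iu_5=(\dot\varphi\sin\theta-i\dot\theta)\,e^{i\chi},
\end{equation}
first on an interval where $\sin\theta\ne0$, and then everywhere by analyticity. The constant $\chi_0$ is fixed by~\eqref{eq:uk} at $t=0$.

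Let $G=e^{\varphi E_3}e^{-\theta E_2}e^{-\chi E_3}$. By~\eqref{eq:uk} and $\dot\chi=\dot\varphi\cos\theta$, we have $G^{-1}\dot G=u_4E_1+u_5E_2$. Together with~\eqref{eq:mom} this gives the geodesic:
\begin{equation}\label{eq:geod}
R(t)=G(0)^{-1}G(t),\qquad x(t)=\frac1{\rho^2}\left(p\int_0^tu_3^2\dd\tau+\bigl(M(t)-M(0)\bigr)\times p\right).
\end{equation}

In case II the integrands above are rational in one exponential, so the integrals are elementary. In case I they reduce to standard elliptic integrals of the second and third kinds. Namely, for $r\notin[r_2,r_3]$ and $\kappa_r=\kappa\frac{r_1-r}{r_2-r}$, equations~\eqref{eq:case1} and~\eqref{eq:Q} give
\begin{align*}
\int_0^t\frac{\dd\tau}{u_3-r}&=\frac t{r_2-r}-\frac{2\kappa(r_2-r_1)}{\sqrt{D_1}\,(r_2-r)^2}\int_{\psi_0}^{\psi_t}\frac{\sn^2(\psi,k)\dd\psi}{1-\kappa_r\sn^2(\psi,k)},\\
\int_0^tu_3^2\dd\tau&=r_1^2t+\left.\frac{\dot u_3}{u_3-r_1}\right|_0^t+\frac{Q'(r_1)}2\int_0^t\frac{\dd\tau}{u_3-r_1}.
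\end{align*}

\section{Lower bound for the cut time}\label{sec:4}

We show that every geodesic satisfies
\begin{equation}\label{eq:lower}
\tc\ge t_-:=\frac P2+\int_0^{(r_2+r_3)^2}\frac{\dd s}{\sqrt{s(s+D_1)(s+D_2)}} .
\end{equation}
The function $t_-$ is lower semicontinuous in $\lambda$ by Fatou's lemma, and a limit of minimizers is a minimizer. So it suffices to prove~\eqref{eq:lower} on the dense set where $cW\ne0$ and $\rho\ne1$. There $\rho>0$ and $D_2>0$. In this section we rotate the geodesic so that $p=\rho e_3$, and drop the condition $R(0)=\Id$.

We construct a time-dependent subsolution of the Hamilton--Jacobi equation on the whole group. For the Hamilton--Jacobi method in another SR problem see~\cite{BM}. The trace term of our function is a discrete Lagrangian of the type introduced by Moser and Veselov~\cite{MV} and Suris~\cite{Su}. Lemma~\ref{lem:id} is suggested by the spectrality property of B\"acklund transformations~\cite{KS}. The additional idea is to let the parameters of this Lagrangian move in time.

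For $q=(\mu,\nu,\sigma)\in\R^3$ denote
$$a=\cosh\nu,\qquad \alpha=\sinh\nu,\qquad b=\rho\cosh\mu,\qquad\beta=\rho\sinh\mu,$$
and let $A=\diag(a,a,\alpha)$, $B=\diag(b,b,\beta)$. Fix $V\in\SO$ and put
$$S(x,R,q)=p\cdot x+\tr(ZA)+\alpha\beta,\qquad Z=R^TBVe^{\sigma E_3}.$$
For $\eta\in\R^3$ put
$$h(q,\eta)=\frac{\rho^2}2+\alpha b\,\eta_1+a\beta\,\eta_2-\frac{\eta_2^2}2-\frac{\alpha^2\eta_3^2}{2a^2}.$$
Notice that $h$ is \emph{concave} in $\eta$. The subscripts $q,\mu,\nu,\sigma,\eta$ denote partial derivatives.

\begin{lem}\label{lem:id}
Let $\mathcal W=\sum_{i=1}^3(\cA_iS)(\cA_{i+3}S)$. On $\SE\times\R^3$ we have $S_\sigma=-\cA_6S$ and
\begin{gather}
\tfrac12\left((\cA_3S)^2+(\cA_4S)^2+(\cA_5S)^2\right)=h(q,S_q),\label{eq:id1}\\
S_\nu^2-\frac{(\cA_6S)^2}{a^2}=S_\mu^2-\frac{\mathcal W^2}{b^2}.\label{eq:id2}
\end{gather}
\end{lem}

\begin{proof}
Differentiation gives $\cA_iS=p\cdot Re_i$ for $i=1,2,3$, and
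\begin{equation}\label{eq:AS}
\cA_4S=aZ_{32}-\alpha Z_{23},\qquad \cA_5S=\alpha Z_{13}-aZ_{31},\qquad \cA_6S=a(Z_{21}-Z_{12})=-S_\sigma .
\end{equation}
Also $S_\nu-a\beta=\alpha(Z_{11}+Z_{22})+aZ_{33}$. Let $Z_1,Z_2,Z_3$ be the rows of $Z$, and let $\cof Z$ be its matrix of cofactors. Expanding the squares, we get
$$(\cA_4S)^2+(\cA_5S)^2+(S_\nu-a\beta)^2+\frac{\alpha^2}{a^2}S_\sigma^2=a^2|Z_3|^2+\alpha^2\left(|Z_1|^2+|Z_2|^2\right)+2\alpha\tr(A\cof Z).$$
Here $|Z_3|^2=|Bn|^2=b^2-(\cA_3S)^2$ and $\sum_i|Z_i|^2=2b^2+\beta^2$. Since $\cof B=bB_\mu$, we have $\cof Z=bZ_\mu$, and so $\tr(A\cof Z)=b(S_\mu-\alpha b)$. Substituting these and using $a^2-\alpha^2=1$, $b^2-\beta^2=\rho^2$, we obtain~\eqref{eq:id1}.

To prove~\eqref{eq:id2}, let $\mathbf r$ and $\mathbf s$ be unit quaternions that represent $R$ and $Ve^{\sigma E_3}$. The quaternion $\mathbf k$ represents $\Gamma=\diag(-1,-1,1)$. Put
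\begin{align*}
Y_0&=e^{(\mu+\nu)/2}\langle\mathbf r,\mathbf s\rangle, & Y_1&=e^{-(\mu+\nu)/2}\langle\mathbf r,\mathbf{ksk}\rangle,\\
Y_2&=e^{(\mu-\nu)/2}\langle\mathbf r,\mathbf{sk}\rangle, & Y_3&=e^{(\nu-\mu)/2}\langle\mathbf r,\mathbf{ks}\rangle .
\end{align*}
We have $A=\frac12(e^\nu\Id-e^{-\nu}\Gamma)$ and $B=\frac\rho2(e^\mu\Id-e^{-\mu}\Gamma)$. Rotations $R_1,R_2$ with quaternions $\mathbf r_1,\mathbf r_2$ satisfy $\tr(R_1^TR_2)=4\langle\mathbf r_1,\mathbf r_2\rangle^2-1$. Hence
$$S=p\cdot x+\rho\,(Y_0^2+Y_1^2-Y_2^2-Y_3^2).$$
The functions $\cA_6S$ and $\mathcal W/\rho$ are the derivatives of $S$ along $\dot{\mathbf r}=\mathbf{rk}/2$ and $\dot{\mathbf r}=\mathbf{kr}/2$. Thus
\begin{align*}
S_\nu&=\rho(Y_0^2-Y_1^2+Y_2^2-Y_3^2), & \cA_6S&=-2\rho a\,(Y_0Y_2-Y_1Y_3),\\
S_\mu&=\rho(Y_0^2-Y_1^2-Y_2^2+Y_3^2), & \mathcal W&=-2\rho b\,(Y_0Y_3-Y_1Y_2).
\end{align*}
So $S_\nu^2-S_\mu^2$ and $(\cA_6S)^2/a^2-\mathcal W^2/b^2$ both equal $4\rho^2(Y_0^2-Y_1^2)(Y_2^2-Y_3^2)$.
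\end{proof}

Consider the system $\dot q=-h_\eta$, $\dot\eta=h_q$, that is,
\begin{equation}\label{eq:par}
\begin{aligned}
\dot\mu&=-\alpha b, & \dot\eta_1&=\alpha\beta\eta_1+ab\eta_2,\\
\dot\nu&=\eta_2-a\beta, & \dot\eta_2&=ab\eta_1+\alpha\beta\eta_2-\alpha\eta_3^2/a^3,\\
\dot\sigma&=\alpha^2\eta_3/a^2,\qquad & \dot\eta_3&=0,
\end{aligned}
\end{equation}
together with the matching conditions
\begin{equation}\label{eq:match}
\cA_iS(\gamma(t),q(t))=u_i(t)\quad(i=1,\dots,6),\qquad S_q(\gamma(t),q(t))=\eta(t).
\end{equation}

\begin{lem}\label{lem:cal}
Suppose that a solution of~\eqref{eq:par} exists on $[0,T]$ and satisfies~\eqref{eq:match} at $t=0$. Then~\eqref{eq:match} holds on $[0,T]$, and $\gamma|_{[0,T]}$ is a length minimizer.
\end{lem}

\begin{proof}
By~\eqref{eq:id1}, the function $H-h$ on $T^*(\SE\times\R^3)$ vanishes on the graph of $dS$. This graph is a closed Lagrangian submanifold, so it is invariant under the Hamiltonian flow of $H-h$. That flow is the product of the geodesic flow and the flow of~\eqref{eq:par}. This proves~\eqref{eq:match}.

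Let $\tilde\gamma:[0,T]\to\SE$ be an admissible curve with control vector $\tilde u$ and with the same endpoints as $\gamma|_{[0,T]}$. Put $\tilde\eta=S_q(\tilde\gamma,q)$. By~\eqref{eq:id1} and the concavity of $h$,
\begin{align*}
\frac d{dt}S(\tilde\gamma,q)&=\sum_{i=3}^5\tilde u_i\,\cA_iS-\tilde\eta\cdot h_\eta(q,\eta)
\le\tfrac12|\tilde u|^2+h(q,\tilde\eta)-\tilde\eta\cdot h_\eta(q,\eta)\\
&\le\tfrac12|\tilde u|^2+h(q,\eta)-\eta\cdot h_\eta(q,\eta).
\end{align*}
For $\tilde\gamma=\gamma$ equality holds throughout. The last two terms do not depend on $\tilde\gamma$, and neither does the integral of the left-hand side. Hence $\int_0^T|\tilde u|^2\dd t\ge T$. Taking $\tilde\gamma$ of constant speed, we see that its length is at least $T$.
\end{proof}

It remains to find solutions of~\eqref{eq:par} that exist long enough.

\begin{lem}\label{lem:life}
For every $T<t_-$ there are $V\in\SO$ and a solution of~\eqref{eq:par} on $[0,T]$ that satisfies~\eqref{eq:match} at $t=0$.
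\end{lem}

\begin{proof}
\emph{Step 1: a closed equation.} Consider any solution that satisfies~\eqref{eq:match}. Along it $\eta_3=-c$, $\mathcal W=W$ and $h=\frac12$. Using~\eqref{eq:id2}, define
$$K=\eta_2^2-\frac{c^2}{a^2}=\eta_1^2-\frac{W^2}{b^2},\qquad y=a\eta_2,\qquad z=b\eta_1,$$
and put $N=\alpha z+\beta y$, $\Lambda=yz+K\alpha\beta$. The two expressions for $K$ give
\begin{equation}\label{eq:conics}
y^2-K\alpha^2=K+c^2,\qquad z^2-K\beta^2=\rho^2K+W^2 .
\end{equation}
Multiplying these equations, we obtain
\begin{equation}\label{eq:LN}
\Lambda^2-KN^2=(K+c^2)(\rho^2K+W^2).
\end{equation}
The equality $h=\frac12$ reads $2N=K+1+c^2-\rho^2$, and~\eqref{eq:par} gives $\dot K=2\Lambda$. Therefore
\begin{equation}\label{eq:C}
\dot K^2=C(K):=K(K+1+c^2-\rho^2)^2+4(K+c^2)(\rho^2K+W^2).
\end{equation}

Write $Q(v)=v^4+Q_2v^2+Q_1v+Q_0$, where $Q_2=-(1+\rho^2+c^2)$, $Q_1=2cW$ and $Q_0=\rho^2-W^2$. Then $C(K)=K(K-Q_2)^2-4Q_0K+Q_1^2$, which is the resolvent cubic of $Q$. Its roots are
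$$K_1=-(r_2+r_3)^2,\qquad -(r_1+r_3)^2=K_1-D_2,\qquad -(r_1+r_2)^2=K_1-D_1 .$$
So $K_1$ is the largest root and is simple. It is negative, because $C(0)=4c^2W^2\ne0$. By~\eqref{eq:P},
\begin{equation}\label{eq:tminus}
\frac P2=\int_{K_1}^\infty\frac{\dd K}{\sqrt{C(K)}},\qquad t_-=\frac P2+\int_{K_1}^0\frac{\dd K}{\sqrt{C(K)}} .
\end{equation}

\emph{Step 2: initial values.} Take $\nu(0)=\sigma(0)=0$ and $\mu(0)$ large. At $t=0$, conditions~\eqref{eq:match} with $i\le3$ hold automatically, and the last condition defines $\eta(0)$. By~\eqref{eq:AS}, the other three are
\begin{equation}\label{eq:init}
\ell\left(R(0)^T\diag\left(1,1,\sqrt{1-\rho^2/b^2}\right)V\right)=\frac1b\,(u_4,u_5,u_6)(0),
\end{equation}
where $\ell(Z)=(Z_{32},-Z_{31},Z_{21}-Z_{12})$. We have $\ell(\Gamma)=0$ and $\ell\left(\Gamma\sum v_iE_i\right)=(v_1,v_2,-2v_3)$. So $\ell|_{\SO}$ is a local diffeomorphism at $\Gamma$. By the implicit function theorem with parameter $1/b$, equation~\eqref{eq:init} has a solution $V$ for large $b$, with $V\to R(0)\Gamma$ as $b\to\infty$. Then $Z/b\to\Gamma$ and $Z_\mu/b\to\Gamma$, so $\eta_1(0)\sim-2b$ and $\eta_2(0)\sim2b$. Thus $K(0)$ can be made arbitrarily large, with $\Lambda(0)<0$.

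\emph{Step 3: no blow-up.} The function $K$ is analytic and nonconstant. So, as long as our solution exists, $K$ coincides with the solution of $\ddot K=\frac12C'(K)$ that has the same initial data. The latter decreases from $K(0)>0$ to $K_1$, then increases, and returns to $0$ at the time
$$T_0=\int_{K_1}^{K(0)}\frac{\dd K}{\sqrt{C(K)}}+\int_{K_1}^0\frac{\dd K}{\sqrt{C(K)}} .$$
Suppose that the solution of~\eqref{eq:par} has maximal time of existence $T'<T_0$. The functions $K$, $N$, $\Lambda$ extend continuously to $[0,T']$. We claim that $\alpha,\beta,y,z$ are bounded on $[0,T')$.

If $K(T')<0$, this follows at once from~\eqref{eq:conics}.

If $K(T')\ge0$, then $K\ge0$ and $\Lambda<0$ on $[0,T']$. By~\eqref{eq:LN}, $|\Lambda|-|N|\sqrt K$ has a positive minimum there. From~\eqref{eq:par} and~\eqref{eq:conics},
$$\dot\alpha=y-(1+\alpha^2)\beta,\qquad (K+c^2)\beta=Ny-\Lambda\alpha,\qquad |y|\le\sqrt K\,|\alpha|+\sqrt{K+c^2}.$$
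Hence $\alpha\beta\ge\delta\alpha^2-O(|\alpha|)$ for some $\delta>0$, and
$$\alpha\dot\alpha\le-\delta\alpha^4+O(1+|\alpha|^3).$$
So $\alpha$ is bounded. The same relations and~\eqref{eq:conics} then bound $y$, $\beta$ and $z$, which proves the claim.

Since $a\ge1$ and $b\ge\rho$, the claim implies that $\mu$, $\nu$, $\eta$ and $\dot\sigma$ are bounded. The solution therefore extends past $T'$, a contradiction. So it exists on $[0,T_0)$. Finally, $T_0\to t_-$ as $K(0)\to\infty$, by~\eqref{eq:tminus}.
\end{proof}

Lemmas~\ref{lem:cal} and~\ref{lem:life} prove~\eqref{eq:lower}.

\section{Upper bound for the cut time}\label{sec:5}

As in the planar problem~\cite{MS}, we look for Maxwell points produced by a symmetry that reverses time. If $u_3$ is given by~\eqref{eq:case2}, then $\tc=P=\infty$ by~\eqref{eq:lower}. Three cases remain.

\textbf{A.} \emph{The control $u_3$ is periodic and nonconstant.} Let the indices $0$ and $1$ mark the values of $x$, $R$, $n$, $M$ and $v=u_3$ at the times $t$ and $t+T$. Denote
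$$X=x_1-x_0,\qquad d=n_0-n_1,\qquad f(t,T)=X\cdot d,\qquad g(t,T)=p\cdot d=v_0-v_1 .$$

\begin{lem}\label{lem:root}
For $P<T<2P$ we have $f(t,T)=\Theta(T)g(t,T)$, where $\Theta$ is continuous and does not depend on $t$. There is $T\in[P,2P]$ such that $f(\cdot,T)\equiv0$.
\end{lem}

\begin{proof}
Differentiating in $t$, we get
$$g\dot f-f\dot g=g\,\dot X\cdot d+(X\times p)\cdot(\dot d\times d).$$
The first term equals $-(v_0^2-v_1^2)(1-n_0\cdot n_1)$. By~\eqref{eq:mom}, $X\times p=n_0\times\dot n_0-n_1\times\dot n_1+c\,d$. So by Lagrange's identity the second term equals
$$(1-n_0\cdot n_1)\left(|\dot n_1|^2-|\dot n_0|^2\right)=(1-n_0\cdot n_1)(v_0^2-v_1^2).$$
Thus $g\dot f=f\dot g$. For $P<T<2P$ we have $g(\cdot,T)\not\equiv0$, and the first claim follows by analyticity.

Over one period $\sin\theta$ is multiplied by $\pm1$ and $\varphi$ increases by a constant. By~\eqref{eq:geod}, $n(t+P)$ is then obtained from $n(t)$ by a rotation about $p$ through a fixed angle $\Phi$. The same holds for $M$, by~\eqref{eq:mom}. Using~\eqref{eq:geod} and $(M\times p)\cdot n=-\dot u_3$, we find
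$$f(t,jP)=\frac2{\rho^2}(1-\cos j\Phi)\,\dot u_3(t),\qquad j=1,2.$$
If $\cos j\Phi=1$ for one of these $j$, take $T=jP$. Otherwise fix $t$ with $\dot u_3(t)\neq0$. Since $g(t,T)\sim(jP-T)\dot u_3(t)$ as $T\to jP$, we have $\Theta\to-\infty$ as $T\downarrow P$ and $\Theta\to+\infty$ as $T\uparrow2P$. So $\Theta$ has a zero.
\end{proof}

Define
\begin{equation}\label{eq:tplus}
t_+=\min\{T\in[P,2P]:\ f(\cdot,T)\equiv0\}.
\end{equation}
Consider any arc $\gamma|_{[t_0,t_1]}$ with $t_1=t_0+t_+$, so that $X\perp d$. Let $O$ be the rotation through $\pi$ about $d$. If $d=0$, take instead any axis orthogonal to $X$ and $n_0$. Then $OX=-X$ and $On_0=-n_1$. The rotation $L=R_1^TOR_0$ sends $e_3$ to $-e_3$, so $L^2=\Id$. With $t'=t_0+t_1-t$, put
$$\hat x(t)=x_0+O\bigl(x(t')-x_1\bigr),\qquad \hat R(t)=OR(t')L .$$
The curve $\hat\gamma=(\hat x,\hat R)$ has the same endpoints as the arc. It is a geodesic whose momenta are $-L(u_1,u_2,u_3)^T(t')$ and $-L(u_4,u_5,u_6)^T(t')$. In particular, it has the same $\rho$ and $c$, and $\hat u_3(t)=u_3(t')$. So $\hat\gamma\ne\gamma$ whenever $\dot u_3(t_0+t_+/2)\ne0$.

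Suppose that $\gamma$ is minimizing on $[0,T]$ with $T>t_+$. Choose $t_0\in(0,T-t_+)$ with $\dot u_3(t_0+t_+/2)\ne0$, and replace $\gamma|_{[t_0,t_1]}$ by $\hat\gamma$. We get a different minimizer that coincides with $\gamma$ on $[0,t_0]$. This contradicts (F1). Hence
\begin{equation}\label{eq:upper}
\tc\le t_+\le2P .
\end{equation}

\textbf{B.} \emph{The control $u_3$ is constant, but $(u_4,u_5)$ is not.} Then $P<\infty$ by Section~\ref{sec:2}. We first check that $\gamma$ has no abnormal subarcs. An abnormal lift has momenta $(w_1,w_2,0,0,0,w_6)\ne0$. Its adjoint equations say that $w_1,w_2,w_6$ are constant and that
$$w_1u_5-w_2u_4=w_2u_3-w_6u_5=w_6u_4-w_1u_3=0 .$$
So the unit vector $(u_4,u_5,u_3)$ would be constant on an interval, and hence everywhere.

The covectors of case A are dense, since they include all those with $\dot u_3(0)\ne0$ and $\rho\ne1$. Take such $\lambda_j\to\lambda$, and let $T_j=t_+(\lambda_j)$. After a small shift of each $\lambda_j$ along~\eqref{eq:vert}, which does not change $T_j$, we may assume that its control satisfies $\dot u_3(T_j/2)\ne0$. Case A gives a bounded sequence of covectors $\hat\lambda_j\ne\lambda_j$ such that the geodesics of $\lambda_j$ and $\hat\lambda_j$ meet at time $T_j$. Passing to a subsequence, let $\hat\lambda_j\to\hat\lambda$ and $T_j\to T\in[P,2P]$.

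If $\hat\lambda=\lambda$, the exponential map is not injective near $T\lambda$. So $\gamma(T)$ is a conjugate point, and $\tc\le T$ by (F2). If $\hat\lambda\ne\lambda$, the two limit geodesics are distinct, since the difference of two normal lifts of one curve is an abnormal lift. They meet at time $T$, so $\tc\le T$ by (F1). In both cases $\tc\le2P$.

\textbf{C.} \emph{All three controls are constant.} By~\eqref{eq:cx}, $u_3(u_1+iu_2)$ is constant, and so $u_3^2(u_4+iu_5)=0$. If $u_4=u_5=0$, then $\gamma$ is a straight line and $\tc=\infty$. If $u_3=0$, then $\gamma$ is a uniform rotation about a fixed axis orthogonal to $n$. It is closed, of length $2\pi$, and the length of any admissible curve is at least that of the path of $n$ on the sphere. Hence $\tc=\pi$.

\section{Conclusion}\label{sec:6}

We collect the results of Sections~\ref{sec:2}--\ref{sec:5}.

\begin{teo}\label{thm}
Let $\gamma$ be a unit speed geodesic of the SR problem~\eqref{eq:hor} on $\SE$ with $\xi=1$ and with arbitrary $u_6$. Let $P\in(0,\infty]$ be given by~\eqref{eq:P}.
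\begin{enumerate}
\item Unless $\gamma$ is a straight line, the control $u_3$ is given by~\eqref{eq:case1} or~\eqref{eq:case2}. The other momenta and the geodesic are given by~\eqref{eq:rho0} if $\rho=0$, and by~\eqref{eq:uk},~\eqref{eq:geod} if $\rho>0$.
\item We have $\tc\ge t_-\ge P/2$, with $t_-$ given by~\eqref{eq:lower}. The constant $1/2$ cannot be increased.
\item If $(u_3,u_4,u_5)$ is not constant, then $\tc\le2P$. If $u_3$ is periodic and nonconstant, then $\tc\le t_+$, with $t_+$ given by~\eqref{eq:tplus}. The geodesics with constant controls are straight lines, with $\tc=\infty$, and uniform rotations, with $\tc=\pi$.
\item We have $\tc=\infty$ if and only if $\rho=1$ and $|W|=|u_6|$. Such a geodesic is minimizing on every segment of $\R$. If it is not a straight line and $u_6\ne0$, its spatial projection is nonplanar.
\item Let $\lambda_*$ be the covector of a geodesic from item~4 that is not a straight line and has $u_6\ne0$. Then $\tc=P+O(1)$ as $\lambda\to\lambda_*$ through covectors with $P<\infty$. In particular, $\tc/P\to1$.
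\end{enumerate}
\end{teo}

\begin{proof}
Items 1--3 were proved above, except for the optimality of $1/2$. For $\rho=c=0$ we have $D_1=D_2=1$, so $P=2\pi$, while $\tc=\pi$.

\emph{Item 4.} By items 2 and 3, $\tc=\infty$ exactly when $P=\infty$ or $\gamma$ is a straight line. By case II of Section~\ref{sec:2}, this means $\rho=1$ and $|W|=|c|$. This condition is preserved by shifts of time, so $\gamma$ minimizes on every segment. Now let $c\ne0$ and let $\gamma$ not be a line. By~\eqref{eq:case2}, $n(t)\to\varepsilon p$ as $t\to\infty$. If $x(t)$ were planar, then $n$, $\dot n$ and $p$ would be parallel to one plane. But $p\cdot(n\times\dot n)=W-cu_3=c(\varepsilon-u_3)\ne0$.

\emph{Item 5.} Near $\lambda_*$ we have $C(K)\ge K^3+4c^2W^2$ for $K\ge0$, and $cW$ is bounded away from zero. So by~\eqref{eq:tminus},
$$P-t_-=\int_0^\infty\frac{\dd K}{\sqrt{C(K)}}=O(1).$$
Next, fix $t$ such that $u_3(t)\ne u_3(t+1)$ for $\lambda_*$. For $T=P+1$, formula~\eqref{eq:geod} gives
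$$\rho^2\,\Theta(P+1)=\int_t^{t+P+1}u_3^2\dd\tau+\frac{\bigl((M_1-M_0)\times p\bigr)\cdot d}{u_3(t)-u_3(t+1)} .$$
As $\lambda\to\lambda_*$, the fraction stays bounded. The integral tends to $+\infty$, because $P\to\infty$ and the control of $\lambda_*$ satisfies $u_3^2\to1$ at infinity. So $\Theta(P+1)>0$ near $\lambda_*$. By the proof of Lemma~\ref{lem:root}, either $t_+=P$, or $\Theta\to-\infty$ as $T\downarrow P$. In both cases $\tc\le t_+\le P+1$.
\end{proof}

The exact cut time for a general covector, and the best constant in the upper bound, remain open.

\begin{thebibliography}{99}
\bibitem{ABB} A.~Agrachev, D.~Barilari, U.~Boscain, \emph{A Comprehensive Introduction to Sub-Riemannian Geometry}, Cambridge University Press, 2019.
\bibitem{ABLMS} A.~Ardentov, G.~Bor, E.~Le Donne, R.~Montgomery, Yu.~Sachkov, Bicycle paths, elasticae and sub-Riemannian geometry, \emph{Nonlinearity} 34 (2021); arXiv:2010.04201.
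\bibitem{BJT} G.~Bor, C.~Jackman, S.~Tabachnikov, Bicycling geodesics are Kirchhoff rods, \emph{Nonlinearity} 36 (2023); arXiv:2208.11242.
\bibitem{BR} U.~Boscain, F.~Rossi, Invariant Carnot--Carath\'eodory metrics on $S^3$, $SO(3)$, $SL(2)$, and lens spaces, \emph{SIAM J. Control Optim.} 47 (2008), 1851--1878.
\bibitem{BM} A.~Bravo-Doddoli, R.~Montgomery, Geodesics in jet space, arXiv:2109.13835.
\bibitem{DGDM} R.~Duits, A.~Ghosh, T.~Dela Haije, A.~Mashtakov, On sub-Riemannian geodesics in SE(3) whose spatial projections do not have cusps, \emph{J. Dyn. Control Syst.} 22 (2016), 771--805; arXiv:1305.6061.
\bibitem{Ha} G.-H.~Halphen, Sur le mouvement d'un solide dans un liquide, \emph{J. Math. Pures Appl.} (4) 4 (1888), 5--81.
\bibitem{K} G.~Kirchhoff, \"Uber die Bewegung eines Rotationsk\"orpers in einer Fl\"ussigkeit, \emph{J. Reine Angew. Math.} 71 (1870), 237--262.
\bibitem{KS} V.~B.~Kuznetsov, E.~K.~Sklyanin, On B\"acklund transformations for many-body systems, \emph{J. Phys. A} 31 (1998), 2241--2251.
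\bibitem{MP} A.~P.~Mashtakov, A.~Yu.~Popov, Extremal controls in the sub-Riemannian problem on the group of motions of Euclidean space, \emph{Regul. Chaotic Dyn.} 22 (2017), 949--954; arXiv:1805.08537.
\bibitem{MP2} A.~P.~Mashtakov, A.~Yu.~Popov, Asymptotics of extremal controls in the sub-Riemannian problem on the group of motions of Euclidean space, \emph{Russ. J. Nonlinear Dyn.} 16 (2020), 195--208.
\bibitem{MS} I.~Moiseev, Yu.~L.~Sachkov, Maxwell strata in sub-Riemannian problem on the group of motions of a plane, \emph{ESAIM Control Optim. Calc. Var.} 16 (2010), 380--399; arXiv:0807.4731.
\bibitem{MV} J.~Moser, A.~P.~Veselov, Discrete versions of some classical integrable systems and factorization of matrix polynomials, \emph{Comm. Math. Phys.} 139 (1991), 217--243.
\bibitem{S} Yu.~L.~Sachkov, Cut time and optimal synthesis in sub-Riemannian problem on the group of motions of a plane, arXiv:0903.0727.
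\bibitem{Su} Yu.~B.~Suris, The motion of a rigid body in a quadratic potential: an integrable discretization, arXiv:solv-int/9909009.
\end{thebibliography}

\end{document}
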